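# Distributed ADMM with a Fraction of a Pass per Round: Which Penalties Are Safe?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's distributed dual coordinate ascent method (DisDCA) differs from consensus ADMM in two ways: each machine makes only $m$ sampled updates per round, and the penalty $\rho$ is tied to the regularization parameter. We ask whether one can keep the sampling and free the penalty. For $m$ well below one pass over the local data, we determine the worst-case stability region up to absolute constants. The unsafe penalties form a window, which can contain the penalty recommended for exact ADMM. With $n$ examples, $K\ge2$ machines and condition number $\kappa$, the best penalty takes $\tilde\Theta\big((n+\kappa)/(mK)+\sqrt\kappa\big)$ rounds. The results hold for all smooth convex losses with the basic updates, and for ridge regression with the practical updates. They assume nothing about the partition of the data.

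## 1 Introduction

We consider the problem

$$\min_w P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2,\tag{1}$$

where the losses are convex and $(1/\gamma)$-smooth and the examples are divided evenly among $K$ machines. Write $\kappa=1/(\lambda\gamma)$. With $m$ updates per machine and round, the basic variant of DisDCA [1] solves (1) in $\tilde O(n/(mK)+\kappa)$ rounds.

Yang [1] observes that DisDCA and ADMM have local subproblems of the same form. ADMM uses all the local data and has a free penalty. DisDCA uses a sample and has no free penalty. Tuning the penalty brings exact ADMM down to $\tilde O(\sqrt\kappa)$ rounds, while sampling makes DisDCA's rounds cheap. Can both advantages be had together?

We study the one-parameter family that joins the two methods. Our contributions are as follows.

- We identify a single quantity $\Lambda$ that governs stability. The method converges linearly when $\Lambda$ exceeds an absolute constant. It can diverge exponentially when $\Lambda\le2/5$.
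- We determine the optimal round complexity of the family. The serial SDCA bound $n+\kappa$ is divided by the full factor $mK$, until the floor $\sqrt\kappa$ is reached.
- For ridge regression with $\kappa\le n$, this shows that ADMM keeps its $\tilde O(\sqrt\kappa)$ rounds when each local solve is cut to about a $1/\sqrt\kappa$ fraction of a pass. The multiplier update is not modified.

## 2 Related Work

The practical variant of DisDCA is covered by the analysis of CoCoA+ [4], though with a weaker bound than that of mini-batch SDCA [5]. Wu and Wang [6] show that ridge-regularized CoCoA with exact local solves is ADMM with a particular penalty. Proposition 1 below is the truncated form of their observation.

Zhang, Lee and Shin [3] found that one pass of dual coordinate ascent per ADMM subproblem works well in practice. The theory of inexact ADMM asks for summable errors or a relative error test [6, 7]. For quadratic programs, a problem-dependent number of full sweeps suffices in the augmented Lagrangian method [8]. Gao, Xu and Zhang [9] update a random fraction of the blocks, but shrink the multiplier step by that fraction. We know of no description of the safe penalties for a full multiplier step with less than one pass.

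Among accelerated dual and primal-dual coordinate methods with total batch size $mK$ [10, 11, 12], the best worst-case bound we know is $\tilde O\big(n/(mK)+\sqrt{n\kappa/(mK)}\big)$. Ours is no larger whenever $\kappa\le nmK$. At $mK=n/\sqrt\kappa$ with $\kappa\le n$, it replaces $\kappa^{3/4}$ by $\kappa^{1/2}$. The primal method Katyusha [13], which uses full-gradient snapshots, attains $\tilde O\big((n+\sqrt{n\kappa})/(mK)+\sqrt\kappa\big)$. We therefore claim no new complexity bound for (1) over all algorithms.

Our proofs borrow the one-coordinate estimate of SDCA [2], the proximal point energy of He and Yuan [14], and the loop-gain view of multiplicative noise [15]. They also use weights that grow toward the end of a run, as in last-iterate analyses [16].

## 3 DisDCA with a Free Penalty

Let $N=n/K$, $\psi_i(c)=\phi_i^*(-c)$ and $v(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i$. The dual objective is

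$$D(\alpha)=-\frac1n\sum_i\psi_i(\alpha_i)-\frac\lambda2\|v(\alpha)\|^2 .$$

We make the following assumptions throughout.

- As in [1], $\|x_i\|\le1$, $\phi_i\ge0$ and $\phi_i(0)\le1$. Hence $P(0)-D(0)\le1$.
- The parameters satisfy $\kappa\ge1$, $\rho K\ge\lambda$ and $1\le m\le N/24$.

*Ridge regression* means $\phi_i(c)=(c-y_i)^2/(2\gamma)$. The symbols $C$ and $C_0$ denote absolute constants, and $\lesssim$ hides an absolute constant.

### 3.1 The Algorithm

> **Initialize** $\alpha=0$ and $z^0=w^0=0$. Let $\theta=\lambda/(\rho K)$.
>
> **For** $t=0,1,\dots$, each machine independently does one of the following.
>
> - *Basic variant* ($scl=m\lambda/\rho$). Draw $m$ distinct local indices uniformly. Call IncDual$(i,w^t)$ for each.
> - *Practical variant* ($scl=\lambda/\rho$). Set $u=w^t$. Repeat $m$ times: draw a local index $i$ uniformly and independently, call IncDual$(i,u)$, and add $\Delta_ix_i/(\rho n)$ to $u$.
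>
> **Reduce** $v^{t+1}=v(\alpha^{t+1})$, and set
> $$z^{t+1}=\frac{z^t+\theta v^{t+1}}{1+\theta},\qquad w^{t+1}=2z^{t+1}-z^t .$$
>
> **IncDual**$(i,u)$ adds to $\alpha_i$ the minimizer $\Delta_i$ of $\ \psi_i(\alpha_i+\Delta)+\Delta\,x_i^\top u+\frac{scl}{2\lambda n}\Delta^2$.

Figure 1: DisDCA with penalty $\rho$.

**Remark:** IncDual is Option I of [1] with $\|x_i\|^2$ replaced by its upper bound 1. We use this step throughout. For $m=1$ the two variants coincide.

**Proposition 1.** *For $\rho K=\lambda$, Figure 1 gives the two variants of DisDCA. For every $\rho$, the practical variant is consensus ADMM with each local solve replaced by $m$ SDCA steps, warm-started at the previous dual variables.*

### 3.2 Convergence Analysis: The Basic Variant

Define

$$\Lambda=scl+\lambda\gamma n+\gamma\rho mK^2,\qquad \tau=\frac n{mK}+\frac{\rho K}\lambda+\frac1{\gamma\rho K}.\tag{2}$$

The first quantity decides whether the method converges, and the second how fast. Write $\mathrm{gap}_t=P(w^t)-D(\alpha^t)$. Omitted proofs are in the supplementary material.

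**Theorem 1.** *For any $(1/\gamma)$-smooth convex losses, if $\Lambda\ge180$, then the basic variant has $\mathrm E[\mathrm{gap}_T]\le\epsilon$ for all $\epsilon\in(0,1)$ and $T\ge C\tau\log(\tau/\epsilon)$.*

**Remark:** For $\rho K\gg\lambda$ the iteration behaves like a lightly damped oscillator, and sampling noise feeds it energy. The quantity $\Lambda$ is the ratio of the damping rate to the rate of this injection.

### 3.3 The Practical Variant: ADMM with Truncated Solves

**Theorem 2.** *There is an absolute constant $C_0\ge180$ with the following property. For ridge regression on any data and any partition, if $\Lambda\ge C_0$, then the practical variant has $\mathrm E[\mathrm{gap}_T]\le\epsilon$ for all $\epsilon\in(0,1)$ and $T\ge C\tau\log(n\tau/\epsilon)$.*

**Remark:** Here noise also propagates within a round, and the energy argument of Theorem 1 does not apply. We instead bound, in a Euclidean norm, the operator that maps past coordinate variances to future ones.

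**Corollary 1.** *In the setting of either theorem, the choice $\rho K=\sqrt{\lambda/\gamma}+C_0/(\gamma mK)$ gives*

$$T=\tilde O\left(\frac{n+\kappa}{mK}+\sqrt\kappa\right).\tag{3}$$

Indeed, this choice has $\Lambda\ge C_0$ and $\tau\le(n+C_0\kappa)/(mK)+2\sqrt\kappa$.

**Tradeoff between Computation and Communication.** In [1], increasing $m$ reduces the bound on communication while $mK\lesssim n/\kappa$. By (3), freeing the penalty widens this effective region to $mK\lesssim(n+\kappa)/\sqrt\kappa$. For example, take $\lambda=n^{-1/2}$, constant $\gamma$ and $K\le\sqrt n$. The bound on rounds falls from $\tilde O(n^{1/2})$ to $\tilde O(n^{1/4})$, and each machine still makes $\tilde O(n/K)$ updates in total.

## 4 Hard Instances

We now show that neither quantity in (2) can be improved by more than a constant factor.

**Theorem 3.** *The following hold for both variants.*

*(a) If $\Lambda\le2/5$, then $\mathrm E[\mathrm{gap}_t]$ grows exponentially for ridge regression with orthonormal examples and any nonzero label vector.*

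*(b) If $K\ge2$, then for every $\rho$ some ridge regression instance has $\limsup_t\mathrm E[\mathrm{gap}_t]^{1/t}\ge e^{-C/\tau}$.*

**Corollary 2.** *For $K\ge2$, every penalty needs $\Omega\big((n+\kappa)/(mK)+\sqrt\kappa\big)$ rounds per digit of accuracy, asymptotically, in the worst case.*

*Proof.* By (b), it suffices to bound $\tau$ from below. Always $\tau\ge n/(mK)+2\sqrt\kappa$. By (a), convergence requires one of the three terms of $\Lambda$ to exceed $2/15$. If that term is $scl$, $\lambda\gamma n$ or $\gamma\rho mK^2$, then $\kappa/(mK)$ is at most a constant times $1/(\gamma\rho K)$, $n/(mK)$ or $\rho K/\lambda$, respectively. ∎

**The Unstable Window.** If $n\ge C_0\kappa$, every penalty satisfies the hypothesis of Theorems 1 and 2. If $\kappa\ge8n$, the practical variant can diverge throughout

$$8\lambda\le\rho\le\frac1{8\gamma mK^2}.$$

Stability is thus not monotone in $\rho$: DisDCA lies below the window, and large penalties lie above it. The usual choice for exact ADMM, $\rho K=\sqrt{\lambda/\gamma}$, lies inside it once $\kappa\ge64m^2K^2$.

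**The Practical Variant vs The Basic Variant.** For the basic variant the window starts at $8m\lambda$. Take $\rho=8\lambda$, $m\ge1440$ and $\kappa\ge\max(8n,64mK^2)$. Then the basic variant converges on every smooth problem, while the practical variant diverges on orthonormal data.

## 5 Conclusions

Sampling and a free penalty are compatible when $\Lambda$ is large, and incompatible in the worst case when it is small. Three limitations remain. The constants are not sharp, and divergence is proved in expectation only. For $m>1$, we do not know whether Theorem 2 extends to non-quadratic losses.

---

# Supplementary Material

## A Notation and Proof of Proposition 1

Set

$$r=\rho K,\quad p=\frac mN,\quad\sigma=\frac{\lambda n}{scl},\quad\mu=\gamma\sigma,\quad\beta=\frac1{1+\mu},\quad\delta=p(1-\beta).$$

Let $J=mK$ for the basic variant and $J=K$ for the practical one. In both cases

$$\sigma J=rn,\qquad\Lambda=J(\theta+\delta)/\beta .$$

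Let $z^{-1}=0$ and $s^t=z^t-z^{t-1}$. Then $s^t=\theta(v^t-z^t)$, so

$$(1+\theta)s^{t+1}=s^t+\theta(v^{t+1}-v^t),\qquad w^t=z^t+s^t=v^t-\tfrac{1-\theta}\theta s^t.\tag{4}$$

For fixed $w$, the function $f_i(c)=\psi_i(c)+c\,x_i^\top w$ is $\gamma$-strongly convex with minimum $-\phi_i(x_i^\top w)$. Therefore

$$P(w)-D(\alpha)=\frac1n\sum_i\big(f_i(\alpha_i)-\min f_i\big)+\frac\lambda2\|w-v(\alpha)\|^2.\tag{5}$$

*Proof of Proposition 1.* If $\theta=1$, then $w^t=v^t$ by (4), and $scl$ equals $mK$ or $K$. This is DisDCA.

In ADMM with scaled multipliers $\pi_k$, machine $k$ minimizes its average loss plus $\frac r2\|w-z^t+\pi_k^t\|^2$. The primal point associated with its dual variables is $w_k=z^t-\pi_k^t+A_k$, where $A_k=\frac1{\rho n}\sum_{i\text{ on }k}\alpha_ix_i$. An SDCA step on this subproblem is IncDual with $scl=\lambda/\rho$.

The $A_k$ average to $\theta v$. So the consensus step $z^{t+1}=\frac1{(1+\theta)K}\sum_k(w_k+\pi_k^t)$ is that of Figure 1. The multiplier step is $\pi_k^{t+1}=\pi_k^t+w_k-z^{t+1}=z^t-z^{t+1}+A_k$. The next warm start is therefore $z^{t+1}-\pi_k^{t+1}+A_k=2z^{t+1}-z^t$. ∎

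## B Proof of Theorem 1

Here $r=p\sigma$ and $\tau=1/\theta+1/\delta$. Define

$$q_i=\max_\Delta\Big\{f_i(\alpha_i)-f_i(\alpha_i+\Delta)-\frac{\Delta^2}{2\sigma}\Big\},\qquad V(\alpha,w)=\frac1{\sigma n}\sum_iq_i,\qquad h(\alpha,w)=\frac1{\sigma n}\sum_i\Delta_ix_i,$$

where $\Delta_i$ is the maximizer. As a function of $w$, $V$ is convex and nonnegative, with gradient $-h$. It is 1-smooth because $\Delta_i$ is $\sigma\beta$-Lipschitz in $x_i^\top w$. In particular $\|h\|^2\le2V$.

**One coordinate.** Strong concavity gives $q_i\ge\Delta_i^2/(2\sigma\beta)$. Moving a fraction $1-\beta$ of the way to the minimizer of $f_i$, as in [2], gives $q_i\ge(1-\beta)(f_i(\alpha_i)-\min f_i)$. With (4) and (5),

$$\mathrm{gap}/r\le V/\delta+\|s\|^2/(2\theta).\tag{6}$$

Let $q_i',\Delta_i'$ be the values at $\alpha_i+\Delta_i$ with the same $w$. Since $-\Delta_i/\sigma\in\partial f_i(\alpha_i+\Delta_i)$, we have $q_i'\le\Delta_i\Delta_i'/\sigma-\Delta_i'^2/(2\sigma\beta)$. Hence

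$$q_i'\le\beta^2q_i,\qquad q_i-q_i'\ge(\Delta_i-\Delta_i')^2/(2\sigma).$$

**One round.** Condition on the current state. A superscript $+$ denotes the next state, and $V',h'$ are evaluated at $(\alpha^+,w)$. Let $S$ be the sampled set and put

$$a=\theta(v^+-v)=\frac1{\sigma J}\sum_{i\in S}\Delta_ix_i .$$

Then $\mathrm Ea=h$. The machines are independent, and sampling without replacement does not increase variance. So $\mathrm E\|a-h\|^2\le p\sum_i\Delta_i^2/(\sigma J)^2$. With the coordinate estimates and Cauchy–Schwarz, we obtain

$$\mathrm E\|a-h\|^2\le2\beta V/J,\qquad\mathrm E[V-V']\ge\delta V,\qquad\|h-h'\|^2\le2p(V-V').\tag{7}$$

Define the energy $\mathcal E=V-\frac38\|h\|^2+\frac12\|s+h\|^2$. It satisfies

$$\max\{V/4,\ \|s\|^2/10\}\le\mathcal E\le\tfrac94V+\|s\|^2 .$$

By (4), $w^+-w=(1-\theta)s^++a$. Convexity and smoothness give

$$V^+\le V'-\langle h^+,w^+-w\rangle-\tfrac12\|h^+-h'\|^2 .$$

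Substituting, and then applying Young's inequality,

$$\begin{aligned}\mathcal E^+&\le V'-\tfrac12\|h'\|^2+\langle h^+,h'-a\rangle+\theta\langle h^+,s^+\rangle-\tfrac38\|h^+\|^2+\tfrac12\|s^+\|^2\\&\le V'-\tfrac12\|h'\|^2+2\|h'-a\|^2+(\tfrac12+\theta^2)\|s^+\|^2 .\end{aligned}$$

We now use three bounds:

- $-\frac12\|h'\|^2\le-\frac38\|h\|^2+2\|h-h'\|^2$;
- $2\|h'-a\|^2\le4\|h-h'\|^2+4\|a-h\|^2$;
- $(\frac12+\theta^2+\frac\theta2)\|s^+\|^2\le\frac12\|s+a\|^2$, by (4) and $\theta\le1$.

Taking expectations and using (7) with $12p\le\frac12$ yields

$$\mathrm E\big[\mathcal E^++\tfrac\theta2\|s^+\|^2\big]\le\mathcal E-\big(\delta/2-9\beta/J\big)V.\tag{8}$$

Next let $F=(\max D-D(\alpha))/r$. Since $\|a\|^2\le\sum_S\Delta_i^2/(\sigma^2J)$,

$$F^+-F\le-\frac1{\sigma J}\sum_Sq_i+\langle v-w,a\rangle+\frac{1-\theta}{2\theta}\|a\|^2 .$$

By (4), the last two terms equal $\frac{1-\theta}{2\theta}\big((1+\theta)^2\|s^+\|^2-\|s\|^2\big)$. So $\Psi=F-\frac{1-\theta}{2\theta}\|s\|^2$ satisfies

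$$\mathrm E\Psi^+\le\Psi-V+\mathrm E\|s^+\|^2.\tag{9}$$

**Conclusion.** Let $\Phi=\mathcal E+\frac\theta{10}\Psi+\frac{2\theta}5\|s\|^2$. The hypothesis $\Lambda\ge180$ means $9\beta/J\le(\theta+\delta)/20$. Hence (8) and (9) give

$$\mathrm E\Phi^+\le\Phi-\tfrac{\theta+\delta}{20}V-\tfrac{2\theta}5\|s\|^2 .$$

Since $0\le F\le\mathrm{gap}/r$, (6) gives $\mathcal E/2\le\Phi\lesssim(1+\theta/\delta)V+\|s\|^2$. Thus $\mathrm E\Phi^+\le(1-1/(C\tau))\Phi$. Initially $\Phi\lesssim1/r$, and always $\mathrm{gap}\lesssim r\tau\Phi$ by (6). The theorem follows. ∎

## C Proof of Theorem 2

### C.1 The linear system

Let $b=(\alpha-\alpha_*)/\sigma$. In this section $z,w,u$ denote differences from $w_*$, and time is a subscript. Let $X$ have columns $x_i$, and let $G$ be the block diagonal part of $X^\top X$, with one block per machine. Then $X^\top X/K\preceq G\preceq NI$. Put

$$H=\mu I+G,\qquad Q=I-\frac\beta NH,\qquad M=\frac\beta N\sum_{j=0}^{m-1}Q^j=H^{-1}(I-Q^m).$$

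These matrices commute, and $0\preceq Q\prec I$. Using $q^m\le1/(1+m(1-q))$ for $q\in[0,1]$, we get

$$H\preceq M^{-1}\preceq H+\frac I{\beta p},\qquad\frac I{2\tau}\preceq\mu M\preceq\delta I.\tag{10}$$

Index the steps by $a=(t,j)$, with $1\le j\le m$, in lexicographic order. Let $g_a$ have entries $\mu b_i+x_i^\top u$ just before step $a$, where $u$ belongs to the machine holding example $i$. The step subtracts $\beta g_{a,i}$ from each sampled $b_i$.

Let $\Xi_a$ be the diagonal indicator matrix of the $K$ sampled indices, minus $I/N$. Then $b$ changes by $-\beta g_a/N+\xi_a$, where $\xi_a=-\beta\Xi_ag_a$ is a martingale difference. Independence across machines and $\beta H_{ii}\le1$ give, for $\Sigma\succeq0$,

$$\mathrm E[\Xi\Sigma\Xi]\preceq\operatorname{diag}(\Sigma)/N,\qquad\beta^2\,\mathrm E[\Xi H\Xi]\preceq\tfrac\beta NQ.\tag{11}$$

Over one round,

$$\begin{gathered}(1+\theta)z_t=z_{t-1}+Xb_t/K,\qquad w_t=2z_t-z_{t-1},\\ b_{t+1}=b_t-M(\mu b_t+X^\top w_t)+\sum_jQ^{m-j}\xi_{t,j}.\end{gathered}\tag{12}$$

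We need two responses of the noiseless version of (12).

- Start from $b_0=c$, $z_{-1}=0$. Write $b_l=(I-\mu M)^lc+U_lc$, and let $T_l=-M^{-1}(U_{l+1}-U_l)$.
- Start from zero and add a vector $x$ to the right side of the $z$-equation at $t=0$. Write $b_l=B_lx$.

By linearity,

$$g_a=\bar g_a+\sum_{a'<a}(O_{a,a'}+F_{a,a'})\xi_{a'},$$

where $\bar g$ is the noiseless trajectory. For $t=t'$ we have $O_{a,a'}=HQ^{j-j'-1}$ and $F_{a,a'}=0$. For $t>t'$,

$$O_{a,a'}=\mu Q^{j-1}(I-\mu M)^{t-t'-1}Q^{m-j'},\qquad F_{a,a'}=Q^{j-1}T_{t-t'-1}Q^{m-j'}.$$

Thus $F$ is the part of the response that passes through the broadcast vector.

Write $\hat T(\zeta)=\sum_lT_l\zeta^l$, and similarly $\hat U$ and $\hat B$. Let $\Gamma=I-\zeta(I-\mu M)$. Solving (12) gives

$$\hat T=\tfrac{1-\zeta}K\,\Gamma^{-1}X^\top\Big(\tfrac{1+\theta-\zeta}{2-\zeta}I+\tfrac\zeta KX\Gamma^{-1}MX^\top\Big)^{-1}X\Gamma^{-1},$$

so $\hat T^\top=\hat T$. Also,

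$$-\zeta M\hat T=(1-\zeta)\hat U=\hat B\,X(1-\zeta)\Gamma^{-1}/K.\tag{13}$$

Finally, set

$$\varrho=1+\frac1{12\tau},\qquad\omega_j=\Big(\frac m{m-j+1}\Big)^{1/4},\qquad\Omega_a=\varrho^t\omega_j .$$

The mean of all the $\omega_j$ is at most $4/3$. Their mean over $j>j'$ is at most $\frac43 2^{1/4}\omega_{j'}\le1.6\,\omega_{j'}$. By Chebyshev's sum inequality, the increasing weights $\omega_j$ may be replaced by their mean when summed against a decreasing sequence.

For arrays indexed by $(a,i)$ on a finite horizon, let $\|y\|_\Omega^2=\sum\Omega_ay_{a,i}^2$. We use the same symbol for the induced operator norm.

### C.2 Three lemmas

**Lemma 1.** *Every noiseless trajectory, with $h_t=b_{t+1}-b_t$, satisfies*

$$\sum_t\varrho^t\big(h_t^\top M^{-1}h_t+\mu\|b_t\|^2+K\theta\|z_t\|^2\big)\lesssim b_0^\top M^{-1}b_0+K\|z_{-1}\|^2.\tag{14}$$

*Moreover,*

$$\sum_l\varrho^l\big(\|M^{1/2}T_lc\|^2+\mu\|U_lc\|^2\big)\lesssim c^\top M^{-1}c,\tag{15}$$

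$$\sum_l\varrho^l\big(\|M^{-1/2}(B_{l+1}-B_l)x\|^2+\mu\|B_lx\|^2+\theta\|M^{-1/2}B_lx\|^2\big)\lesssim K\|x\|^2.\tag{16}$$

*Proof.* Let $W=M^{-1}-\mu I$. By (10), $W\succeq X^\top X/K$ and $W\succeq M^{-1}/2$. The quadratic form

$$\mathcal E(b,z)=b^\top Wb/K+2\langle Xb,z\rangle/K+\|z\|^2$$

therefore satisfies

$$\|z+Xb/K\|^2\le\mathcal E\le2b^\top Wb/K+2\|z\|^2,\qquad b^\top M^{-1}b/K\le4\mathcal E+4\|z\|^2.\tag{17}$$

The noiseless recursion can be written as

$$Wh_t+X^\top s_t=-\mu b_{t+1}-X^\top z_t,\qquad Xh_t/K+s_t=Xb_{t+1}/K-\theta z_t .$$

Pair these equations with $b_{t+1}/K$ and $z_t$, and add. With $\mathcal E_t=\mathcal E(b_t,z_{t-1})$, the result is

$$\mathcal E_t-\mathcal E_{t+1}=\mathcal E(h_t,s_t)+2\mu\|b_{t+1}\|^2/K+2\theta\|z_t\|^2\ \ge\ \mathcal E_{t+1}/(2\tau).$$

Summation by parts gives $\sum\varrho^t(\mathcal E_t-\mathcal E_{t+1})\lesssim\mathcal E_0$. By (17), $\|s_{t+1}\|^2\le\mathcal E(h_t,s_t)$ and $h_t^\top M^{-1}h_t/K\le4\mathcal E(h_t,s_t)+4\|s_t\|^2$. The term $K\|s_0\|^2$ is at most a constant times the right side of (14). This proves (14).

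By (10), the sequence $(I-\mu M)^lc$ also obeys the bounds on $h$ and $b$ in (14). Subtracting it gives (15).

For (16), the forced trajectory has $z_0=x/(1+\theta)$ and $b_1=-2MX^\top z_0$. So $b_1^\top M^{-1}b_1\le4K\|x\|^2$. Applying (14) from time 1 bounds the first two terms of (16), and gives $\sum\varrho^t\|z_t\|^2\lesssim\|x\|^2/\theta$.

For the third term, let $\tilde b_t,\tilde z_t$ be the partial sums up to time $t$. Summing the recursion gives $M^{-1}b_{t+1}=-\mu\tilde b_t-X^\top(\tilde z_t+z_t)$. Hence

$$\sum_tb_{t+1}^\top M^{-1}b_{t+1}=-\mu\sum_t\langle\tilde b_t,b_{t+1}\rangle-K\sum_t\langle\tilde z_t+z_t,\,(1+\theta)z_{t+1}-z_t\rangle .$$

We have $-2\sum\langle\tilde b_t,b_{t+1}\rangle\le\sum\|b_t\|^2$, and likewise for $z$. Also $\sum\langle\tilde z_t,z_t-z_{t+1}\rangle=\sum\|z_t\|^2$. So the right side is $\lesssim K\|x\|^2/\theta$, and $\sum_{t\ge1}\mathcal E_t\lesssim\|x\|^2/\theta$.

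The tails of this last series contract by the factor $(1+1/(2\tau))^{-1}$. Inserting the weights $\varrho^t$ therefore costs only a constant. Now (17) finishes the proof. ∎

Let $\check g_a=\bar g_a+\sum_{a'}F_{a,a'}\xi_{a'}$. Define the arrays $y_{a,i}=\mathrm Eg_{a,i}^2$ and $\check y_{a,i}=\mathrm E\check g_{a,i}^2$.

**Lemma 2.** $\|y\|_\Omega\le290\,\|\check y\|_\Omega$.

*Proof.* We first show

$$\frac\beta N\sum_{a>a'}\Omega_aO_{a,a'}^2\preceq1.6\,\Omega_{a'}H(I+Q)^{-1}.\tag{18}$$

Let $\eta,q,\nu$ be corresponding eigenvalues of $H,Q,\mu M$, and let $k=m-j'$. The rest of the current round contributes at most $1.6\,\Omega_{a'}\eta(1-q^{2k})/(1+q)$. Later rounds contribute at most

$$\varrho^{t'}\,\frac{4\mu q^{2k}}{3(1+q)}\cdot\frac{\varrho\,\nu(1+q^m)}{1-\varrho(1-\nu)^2}.$$

Since $q^m\le1-\nu$ and $\varrho-1\le\nu/6$, the last fraction is at most $6/5$. As $\mu\le\eta$, adding the two contributions proves (18). The same calculation works with $\Omega\equiv1$.

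Put $o=g-\check g$, so that $gg^\top\preceq\frac98oo^\top+9\check g\check g^\top$. Insert this in

$$\mathrm Eo_ao_a^\top=\beta^2\sum_{a'<a}O_{a,a'}\,\mathrm E[\Xi_{a'}g_{a'}g_{a'}^\top\Xi_{a'}]\,O_{a,a'},$$

apply (11) to the $\check g$ term, and iterate. This gives $\mathrm Eo_{a,i}^2\le9(\mathcal R\check y)_{a,i}$, where

$$\mathcal R_{(a,i),(a',i')}=\frac{\beta^2}N\sum_{l\ge0}\Big(\frac{9\beta^2}8\Big)^l\sum_{a'<a_1<\dots<a_l<a}\mathrm E\big(O_{a,a_l}\Xi_{a_l}\cdots\Xi_{a_1}O_{a_1,a'}\big)_{ii'}^2 .$$

Sum a column with weights $\Omega_a$, starting from the latest time. Each factor $\Xi$ is removed by (11) and (18) at a cost of $0.8$, because $Q(I+Q)^{-1}\preceq I/2$. The sum is therefore at most

$$1.6\,\Omega_{a'}\,\beta H_{i'i'}\sum_l0.9^l\le16\,\Omega_{a'} .$$

All the $O$ and $\Xi$ are symmetric matrices. So the time reversal $(t,j)\mapsto(-t,m+1-j)$ transposes $\mathcal R$, and its unweighted row sums are at most 16 as well. Schur's test gives $\|\mathcal R\|_\Omega\le16$. Finally, $y\le2\check y+18\mathcal R\check y$. ∎

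Let $\mathcal F$ be the kernel with entries $\frac{\beta^2}N(F_{a,a'})_{ii'}^2$.

**Lemma 3.** *For $1\le L\le\Lambda^{1/3}$, we have $\|\mathcal F\|_\Omega\lesssim L^{-1/8}+\sqrt{L^3/\Lambda}$.*

*Proof.* Let $\Pi_s$ project onto the eigenvalues of $H$ that are at most $L/(\beta p)$, and let $\Pi_f=I-\Pi_s$. We call these the slow and fast modes. Let $\langle\cdot\rangle$ denote the average over the circle $|\zeta|=\sqrt\varrho$, and put $\chi=|1-\zeta|^2$. Consider an input $c=Q^{m-j'}e_{i'}$.

*Slow inputs.* On slow modes $\mu M\succeq\delta/(2L)$, by (10). Since $e_{i'}$ lies on one machine, $\|Xf(G)e_{i'}\|\le\|f(G)\|$ for every function $f$. Also

$$(1-\zeta)\Gamma^{-1}=I-\sum_{l\ge1}\zeta^l\mu M(I-\mu M)^{l-1}.$$

It follows that $X(1-\zeta)\Gamma^{-1}\Pi_sc=\sum_l\zeta^lx^{(l)}$ with $\sum_l\varrho^{l/2}\|x^{(l)}\|\lesssim L$. By (13), (16), Parseval's identity and Minkowski's inequality,

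$$\begin{gathered}\langle\|M^{1/2}\hat T\Pi_sc\|^2\rangle\lesssim\frac{L^2}{K\theta},\qquad\langle\|M^{1/2}\Pi_s\hat T\Pi_sc\|^2\rangle\lesssim\frac{L^3}{K\delta},\\ \langle\chi\|M^{1/2}\hat T\Pi_sc\|^2\rangle\lesssim\frac{L^2}K.\end{gathered}\tag{19}$$

*Fast inputs.* Fast modes exist only if $L\le m$. On them $M^{-1}\preceq2H\preceq3G$ and $Q\preceq e^{-L/m}I$. So

$$c^\top\Pi_fM^{-1}c\le3e^{-2L(m-j')/m}\lesssim\min\{1,\ \omega_{j'}L^{-1/4}\}.$$

By (13) and (15),

$$\langle\|M^{1/2}\hat T\Pi_fc\|^2\rangle\lesssim\min\{1,\ \omega_{j'}L^{-1/4}\},\qquad\langle\chi^{-1}\|M^{1/2}\Pi_s\hat T\Pi_fc\|^2\rangle\lesssim\frac L\delta.\tag{20}$$

*Schur's test.* The kernel $\mathcal F$ is nonnegative and is a convolution in $t$, so we may sum over the time lag. Up to a constant, $\|\mathcal F\|_\Omega$ is then at most the sum, over $\Pi,\Pi'\in\{\Pi_s,\Pi_f\}$, of the spectral norms of the matrices with entries

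$$\sqrt{\omega_j/\omega_{j'}}\,\langle k\rangle,\qquad k=\frac{\beta^2}N\big|(Q^{j-1}\Pi\hat T\Pi'Q^{m-j'})_{ii'}\big|^2 .$$

For any positive function $\varphi$ on the circle, Cauchy–Schwarz bounds the squared norm of such a matrix by

$$\max_{j',i'}\sum_{j,i}\frac{\omega_j}{\omega_{j'}}\langle\varphi k\rangle\cdot\max_{j,i}\sum_{j',i'}\langle k/\varphi\rangle .$$

We have $\frac\beta N\sum_j\omega_jQ^{2(j-1)}\preceq\frac43M$ and $\hat T^\top=\hat T$. So this product is at most a constant times

$$\beta^2\max_c\frac{\langle\varphi\|M^{1/2}\Pi\hat T\Pi'c\|^2\rangle}{\omega_{j'}}\cdot\max_c\langle\varphi^{-1}\|M^{1/2}\Pi'\hat T\Pi c\|^2\rangle ,$$

where both maxima range over the inputs $c=Q^{m-j'}e_{i'}$.

Now apply (19) and (20), recalling that $\Lambda=K(\theta+\delta)/\beta$.

- For the slow–slow block, $\varphi=1$ gives norm $\lesssim L^3/\Lambda$.
- For the fast–fast block, $\varphi=1$ gives norm $\lesssim L^{-1/8}$.
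- For each mixed block, $\varphi=1$ gives squared norm $\lesssim\beta^2L^2/(K\theta)$. Taking $\varphi=\chi$ when $\Pi'=\Pi_s$, and $\varphi=\chi^{-1}$ otherwise, gives squared norm $\lesssim\beta^2L^3/(K\delta)$. The smaller of the two is $\lesssim L^3/\Lambda$. ∎

### C.3 Conclusion of the proof

Orthogonality of the $\xi_a$ and (11) give $\check y\le\bar g^2+\mathcal Fy$ entrywise. Choose $L$, and then $C_0$, so that Lemma 3 gives $\|\mathcal F\|_\Omega\le1/580$. By Lemma 2, $\|y\|_\Omega\le580\|\bar g^2\|_\Omega$ on every horizon.

The initial gap is at most 1, so $\gamma\|\alpha_*\|^2/n\le2$ and $\lambda\|w_*\|^2\le2$. The right side of (14) is therefore $\lesssim\tau/\rho$. On the noiseless trajectory, $\|\bar g_{t,j}\|^2\le2\tau\mu\,h_t^\top M^{-1}h_t$. Thus $\|\bar g^2\|_\Omega\lesssim m\tau^2\mu/\rho$, and

$$\mathrm E\|g_{t,j}\|^2\lesssim n^{3/2}\tau^2\frac\mu\rho\,\varrho^{-t/2},\qquad\sum_j\mathrm E\,\xi_{t,j}^\top M^{-1}\xi_{t,j}\lesssim\frac{n^{3/2}\tau^3}\rho\,\varrho^{-t/2}.$$

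Apply (14) to the initial state and to the response to each $\xi_a$, and add by orthogonality:

$$\mathrm E\Big[\frac\gamma n\|\alpha^T-\alpha_*\|^2+\lambda\|z_T\|^2\Big]=\rho\,\mathrm E\big[\mu\|b_T\|^2+K\theta\|z_T\|^2\big]\lesssim n^{3/2}\tau^4\varrho^{-T/2}.$$

The broadcast vector is $(1-\theta)z+\theta v$. Smoothness of $P$ and $D$ thus bounds $\mathrm{gap}_T$ by $C\kappa^2$ times the quantity in the first bracket. Since $\kappa\le\tau^2$, we get $\mathrm E[\mathrm{gap}_T]\lesssim n^{3/2}\tau^8\varrho^{-T/2}$. ∎

## D Proof of Theorem 3

**(a)** With orthonormal examples the coordinates decouple. Fix one with a nonzero label. Let $A,z,w$ be the errors of $\theta v,z,w$ along that example, and put $g=\mu A+w/J$. By (5), $\mathrm{gap}\ge(Jg)^2/(2\gamma n)$. Also $g_0\ne0$.

In each round, independently with some probability $p'\in(0,p]$, the coordinate is sampled and $A$ becomes $A-\beta g$. In the practical variant, repeated draws have no further effect. Hence

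$$A_{t+1}=A_t-\beta p'g_t+\xi_t,\qquad(1+\theta)z_t=z_{t-1}+A_t,$$

where $\xi_t$ is a martingale difference with conditional variance $\beta^2p'(1-p')g_t^2$.

The transfer function from $\xi$ to $g$ is $\mathsf n(\zeta)/\mathsf d(\zeta)=\sum_{l\ge1}k_l\zeta^{-l}$, where

$$\mathsf n=\mu\big((1+\theta)\zeta-1\big)+\frac{2\zeta-1}J,\qquad\mathsf d=(\zeta-1)\big((1+\theta)\zeta-1\big)+\beta p'\mathsf n .$$

The leading and constant coefficients of $\mathsf d$ are $\mathsf d_2=1+\theta$ and $\mathsf d_0=1-\beta p'(\mu+1/J)$. Since $\mathsf d(\pm1)>0$ and $|\mathsf d_0|<\mathsf d_2$, both roots lie in the open unit disc. The Yule–Walker equations then give

$$\sum_lk_l^2=\frac1{2(\mathsf d_2-\mathsf d_0)}\left(\frac{\mathsf n(1)^2}{\mathsf d(1)}+\frac{\mathsf n(-1)^2}{\mathsf d(-1)}\right).$$

Let $c_l=\beta^2p'(1-p')k_l^2$. Using $\mathsf d(1)=\beta p'\mathsf n(1)$ and $\mathsf n(1)\ge1/J$,

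$$\sum_lc_l\ge\frac{1-p'}{2(J\theta/\beta+Jp'\mu+p')}\ge\frac{1-p}{2(\Lambda+p)}>1 .$$

By orthogonality,

$$\mathrm Eg_t^2=(\mathrm Eg_t)^2+\sum_{l=1}^tc_l\,\mathrm Eg_{t-l}^2 .$$

Choose $R>1$ with $\sum_lc_lR^{-l}=1$. Since $c_1>0$ and $g_0\ne0$, the renewal theorem shows that $R^{-t}\mathrm Eg_t^2$ has a positive limit. This proves (a).

**(b)** The gap is convex, so it suffices to follow the mean iterates.

First, put one unit vector on every example of machines 1 and 2, with a common nonzero label on the first and its negative on the second. Let all other data be zero. Then $w_*=0$ and $\mathrm Ew^t=0$. The mean dual error is multiplied in each round by $1-\nu$. Here $\nu=\delta$ for the basic variant, and for the practical one $\nu$ is the eigenvalue of $\mu M$ corresponding to the eigenvalue $N$ of $G$. In both cases $\nu\le\min\{p,\gamma r\}$. This proves (b) unless $1/\theta$ is the largest term of $\tau$, in which case $\theta\le1/24$.

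For that case, let every $x_i=\varepsilon e_1$, with equal nonzero labels. The mean errors obey

$$A_{t+1}=(1-\nu)A_t-\nu'w_t,\qquad(1+\theta)z_{t+1}=z_t+A_{t+1},\qquad w_t=(1-\theta)z_t+A_t .$$

After scaling, they start at $(A_0,z_0)=(\theta,1)$. As $\varepsilon\to0$, we have $\nu\to\delta$ and $\nu'\to0$.

In the limiting recursion $z_t\ge(1+\theta)^{-t}$, so the rational function $\sum_tz_t\zeta^t$ has a pole of modulus at most $1+\theta$. By continuity of its numerator and denominator, it has a pole of modulus at most $1+2\theta$ for small $\varepsilon>0$. The gap dominates a positive multiple of $A_t^2+w_t^2$, and hence of $z_t^2$. Therefore $\limsup_t\mathrm E[\mathrm{gap}_t]^{1/t}\ge(1+2\theta)^{-2}\ge e^{-C/\tau}$. ∎
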